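# Counting Inducing Tensors for Gaussian Processes with Signature Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational inference for Gaussian processes (GPs) with signature covariances summarizes the data by rank-one inducing tensors. We study how many such tensors a sequence needs. If its $\ell$ increments are linearly independent, level $m\le\ell$ of its discrete signature has tensor rank exactly $\binom{\ell-\lceil m/2\rceil}{\lfloor m/2\rfloor}$. For the signature of the interpolating path we find the rank exactly up to level four, asymptotically at every even level, and up to a level-dependent constant at the other odd levels. Allowing a constant relative error does not lower the order $\ell^{\lfloor m/2\rfloor}$ for any regularly sampled time series that is lifted by an RBF kernel with a fixed time lengthscale. In that setting the optimal error at each even level is asymptotically an explicit function of the singular values of level two. Finally, we give bounds of matching order for inducing sequences, and exponential separations between the two kinds of inducing variables for exact representation.

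## 1 Introduction

A signature describes a sequence by one tensor at each level $m=1,2,\dots$, and inner products of signatures give kernels for sequential data (Király & Oberhauser, 2019). We ask how far this description can be compressed into rank-one tensors. Three lines of work lead to this question.

**Inducing tensors.** Toth & Oberhauser (2020) use signatures truncated at level $M$ as GP features. Their inducing variables have one rank-one tensor per level, and the covariance of one such variable with a sequence is computed in time linear in the length of the sequence. They justify the scheme by noting that finitely many of these tensors span the signature of any sequence, but do not say how many. In experiments with $M=4$ they find inducing tensors more efficient than short inducing sequences; see also Tóth (2025). Lemercier et al. (2021) use individual signature coordinates as inducing variables, and these also have rank one.

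**Ranks of signature tensors.** Améndola et al. (2019) introduced the algebraic geometry of signature tensors, and Améndola et al. (2023) characterized those of rank one. The closest work to ours is Galuppi & Santarsiero (2024), who bound the rank for piecewise linear paths from above by explicit decompositions. To our knowledge, neither the growth of the rank in the number of segments at general levels nor its exact value at levels three and four was known.

**Limits of sparse inference.** Burt et al. (2020) bound the error of variational GP regression from below through the eigenvalues of the data covariance matrix. Bounds of that type vanish once there are as many inducing variables as data points. The obstruction studied here is already present for a single data point.

**Our contribution.** Let $\ell$ be the number of increments of a sequence.

1. For linearly independent increments we obtain the ranks in Table 1. They give the number of inducing tensors needed for an exact representation (Theorem 1).
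2. For *spread* sequences, $N$ inducing tensors capture at most a fraction $O(N/\ell^{\lfloor m/2\rfloor})$ of the variance at level $m$ (Theorem 2). This class contains every regularly sampled time series lifted by an RBF kernel with a fixed time lengthscale.
3. For spread sequences and even $m$ we determine the best rank-$N$ error for every $N$, up to $O(\ell^{-1/4})$ times the norm of the tensor (Theorem 3).
4. For linearly independent increments and $M<k\le\ell$, an exact representation takes $\Theta((\ell/k)^{\lfloor M/2\rfloor})$ inducing sequences with $k$ increments each (Theorem 4).

| Level $m$ | Discrete signature | Path signature |
|---|---|---|
| $2$ | $\ell-1$ | $\ell$ |
| $3$ | $\ell-2$ | $\lceil 3\ell/2\rceil-1$ |
| $4$ | $\binom{\ell-2}{2}$ | $\binom{\ell+1}{2}$ |
| $2r$ | $\binom{\ell-r}{r}$ | $\ell^r/r!+O(\ell^{r-1})$ |
| $2r+1$ | $\binom{\ell-r-1}{r}$ | between $(\tfrac32-o(1))\,\ell^r/r!$ and $(r+1+o(1))\,\ell^r/r!$ |

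*Table 1. Tensor ranks for $\ell\ge m$ linearly independent increments. Asymptotics are for fixed $r\ge1$.*

## 2 Background and Notation

**Two signatures.** Let $V$ be a real Hilbert space and $\mathbf x=(x_0,\dots,x_\ell)$ a sequence in $V$ with increments $d_i=x_i-x_{i-1}$. Typically $x_i=\kappa(a_i,\cdot)$ for observations $a_i$ and a static kernel $\kappa$. In the tensor algebra of $V$ put
$$S(\mathbf x)=(1+d_1)\cdots(1+d_\ell),\qquad G(\mathbf x)=\exp(d_1)\cdots\exp(d_\ell).$$
The *path signature* $G$ is the signature of the linear interpolation of $\mathbf x$. The *discrete signature* $S$ is the variant computed by the algorithms of Toth & Oberhauser (2020). We write $\Phi$ in statements that hold for both. Level $m$ is
$$\Phi_m(\mathbf x)=\sum_{i\in\{1,\dots,\ell\}^m}c(i)\,d_{i_1}\otimes\cdots\otimes d_{i_m}.\tag{1}$$
For $S$, $c(i)=1$ if $i$ is strictly increasing. For $G$, $c(i)=1/(n_1!\,n_2!\cdots)$ if $i$ is weakly increasing and its runs of equal entries have lengths $n_1,n_2,\dots$. In all other cases $c(i)=0$.

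**Signature covariances.** Fix $M\ge2$ and let $(f_h)$ be the centered GP on $\bigoplus_{m=0}^MV^{\otimes m}$ with $\mathbb E[f_hf_{h'}]=\langle h,h'\rangle$. Put $f_{\mathbf x}=f_{\Psi(\mathbf x)}$, where
$$\Psi(\mathbf x)=(w_m\Phi_m(\mathbf x))_{m=0}^M .$$
The *plain* covariance has constant weights $w_m=\sigma_m>0$. The *normalized* covariance, used in the experiments of Toth & Oberhauser (2020), has $w_m=\sigma_m/\|\Phi_m(\mathbf x)\|$.

**Inducing variables.** An *inducing tensor* is an element $\mathbf z=(z_0,\dots,z_M)$ with $z_0\in\mathbb R$ and $z_m=v_{m,1}\otimes\cdots\otimes v_{m,m}$. We allow arbitrary factors in $V$, so our lower bounds also cover implementations that restrict them to kernel sections. An *inducing sequence* $\mathbf z$ enters through its feature vector $\Psi(\mathbf z)$.

For a finite set $\mathbf Z$ of either kind, the variational approximation $q$ of Titsias (2009) chooses the law of $f_{\mathbf Z}$ freely and keeps the prior conditional law given $f_{\mathbf Z}$. Therefore $\operatorname{Var}_q(f_{\mathbf x})$ is at least the *residual variance*
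$$\rho(\mathbf x\mid\mathbf Z):=\operatorname{Var}(f_{\mathbf x}\mid f_{\mathbf Z})=\operatorname{dist}(\Psi(\mathbf x),\operatorname{span}\mathbf Z)^2 .$$
We say that $\mathbf Z$ *represents* $\mathbf x$ if this variance is zero.

**Rank.** The rank of a tensor $T$ is the least number of terms $v_1\otimes\cdots\otimes v_m$ that sum to $T$. We write $\varepsilon_N(T)$ for the distance from $T$ to the tensors of rank at most $N$. The border rank is the least $N$ with $\varepsilon_N(T)=0$. Unmarked norms are Hilbert–Schmidt norms.

## 3 From inducing tensors to tensor rank

Each level of a linear combination of $N$ inducing tensors has rank at most $N$. Conversely, given an $N$-term approximant at each level, we can collect the $j$-th terms of all levels into one inducing tensor. Hence, for $N\ge1$ inducing tensors,
$$\inf_{|\mathbf Z|\le N}\rho(\mathbf x\mid\mathbf Z)=\sum_{m=2}^Mw_m^2\,\varepsilon_N(\Phi_m(\mathbf x))^2.\tag{2}$$
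By the same argument, the least number of inducing tensors that represent $\mathbf x$ is $\max_{m\le M}\operatorname{rank}\Phi_m(\mathbf x)$.

**Theorem 1.** *Let $\mathbf x$ have $\ell\ge2$ linearly independent increments. Let $m\ge2$, $r=\lfloor m/2\rfloor$ and $b=\binom{\ell+r-1}{r}$.*

*(i) If $\ell\ge m$, then $\operatorname{rank}S_m=\binom{\ell-\lceil m/2\rceil}{r}$.*

*(ii) $\operatorname{rank}G_2=\ell$, $\ \operatorname{rank}G_3=\lceil3\ell/2\rceil-1$ and $\operatorname{rank}G_4=\binom{\ell+1}2$.*

*(iii) With a constant $C$ that depends only on $r$,*
$$b\le\operatorname{rank}G_{2r}\le b+C\ell^{r-1},$$
$$b+\tfrac12\tbinom{\ell+r-3}{r}\le\operatorname{rank}G_{2r+1}\le(r+1)b+C\ell^{r-1}.$$

*The lower bounds hold for border rank, and the upper bounds do not require linear independence.*

The proof is in Appendix B. Sections of an RBF kernel at distinct points are linearly independent. So the theorem applies to the RBF lift of every sequence of distinct observations, whatever their dimension and whatever the lengthscales.

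**Corollary 1.** *Take $n$ sequences with $\ell\ge M$ increments each, such that all $n\ell$ increments are linearly independent. For the discrete signature, the least number of inducing tensors that represent all of them is*
$$n\max_{2\le m\le M}\binom{\ell-\lceil m/2\rceil}{\lfloor m/2\rfloor}.$$

For $M=4$ and sequences of 500 observations, this is 123,256 inducing tensors per sequence.

## 4 Approximation by inducing tensors

Inference does not need an exact representation, and a tensor of high rank can be close to one of low rank. To exclude this we need a quantitative form of linear independence.

**Definition 1.** A sequence is *$\lambda$-spread* if its Gram matrix $\Gamma=(\langle x_i,x_j\rangle)_{i,j=0}^\ell$ satisfies
$$\lambda^{-1}I\preceq\Gamma\preceq\lambda I\qquad\text{and}\qquad\sum_{i\le p<j}\Gamma_{ij}^2\le\lambda\quad\text{for every }p.$$

A time coordinate is enough to guarantee this.

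**Lemma 1.** *Let $\tau>0$, let $\kappa_0$ be a positive semidefinite kernel with $\kappa_0(a,a)=1$, and put*
$$\kappa((t,a),(t',a'))=e^{-\tau^2(t-t')^2/2}\,\kappa_0(a,a').$$
*For all $\ell$ and all observations $a_0,\dots,a_\ell$, the sequence $x_i=\kappa((i,a_i),\cdot)$ is $\lambda$-spread, with $\lambda$ depending only on $\tau$.*

The observations are arbitrary. They may include lags or be the hidden states of a recurrent network.

### 4.1 A lower bound at every level

**Theorem 2.** *For $m\ge2$ and $\lambda\ge1$ there is a constant $C$ such that, for every $\lambda$-spread sequence with $\ell\ge m$ increments and every $N$,*
$$\varepsilon_N(\Phi_m)^2\ge\Big(1-\frac{CN}{\ell^{\lfloor m/2\rfloor}}\Big)\|\Phi_m\|^2.$$

Thus capturing any fixed positive share of the variance at level $m$ takes the same order of inducing tensors as capturing all of it. This limits the quality of the variational posterior.

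**Corollary 2.** *Use the normalized covariance and let $\ell\ge M$. There is $c=c(M,\lambda)>0$ such that the following holds for every variational approximation $q$ with at most $c\,\ell^{\lfloor M/2\rfloor}$ inducing tensors.*

*(i) $\operatorname{Var}_q(f_{\mathbf x})\ge\sigma_M^2/2$ at every $\lambda$-spread sequence with $\ell$ increments.*

*(ii) In regression on $n$ such sequences with independent Gaussian noise of variance $\eta$, for all labels $Y$,*
$$D_{KL}\big[q\,\|\,p(\cdot\mid Y)\big]\ge\frac n2\,h\Big(\frac{\sigma_M^2}{2\eta}\Big),\qquad h(u):=u-\log(1+u).$$

### 4.2 The optimal error at even levels

Tensors of order three or more have no Eckart–Young theorem in general. Even levels of the signature of a spread sequence satisfy one asymptotically, and the relevant spectrum is determined by level two.

Let $s_1\ge\dots\ge s_\ell$ be the largest singular values of $\Phi_2(\mathbf x)$, which has rank at most $\ell$. Form the $\binom\ell r$ numbers
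$$(s_{k_1}\cdots s_{k_r})^2,\qquad 1\le k_1<\dots<k_r\le\ell,$$
and let $E_{r,N}^2$ be the sum of all but the $N$ largest of them.

**Theorem 3.** *For $r\ge1$ and $\lambda\ge1$ there is a constant $C$ such that, for every $\lambda$-spread sequence with $\ell\ge2r$ increments and every $N\ge0$,*
$$\big|\varepsilon_N(\Phi_{2r})-E_{r,N}\big|\le C\,\ell^{-1/4}\,\|\Phi_{2r}\|.$$

The proof constructs approximants with this accuracy from singular value decompositions of matrices of size about $\sqrt\ell$. If $M=2r$ and $N$ is of order $\ell^r$, then by Theorem 1 all lower levels are represented exactly once $\ell$ is large. In that regime Theorem 3 evaluates the whole infimum (2) to leading order. The results of this section are proved in Appendix C.

## 5 Comparison with inducing sequences

**Dependence on the length.** Longer inducing sequences can be traded for fewer of them.

**Theorem 4.** *Let $r=\lfloor M/2\rfloor$ and $M<k\le\ell$. Use the plain covariance and inducing sequences with at most $k$ increments.*

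*(i) Every sequence with $\ell$ increments is represented by at most $C_M(\ell/k)^r$ of its own subsequences.*

*(ii) If its increments are linearly independent, every representation uses at least $c_M(\ell/k)^r$ inducing sequences, where $c_M>0$.*

*(iii) If it is $\lambda$-spread, every set $\mathbf Z$ of $N$ inducing sequences satisfies*
$$\rho(\mathbf x\mid\mathbf Z)\ge\big(1-C_{M,\lambda}\,N(k/\ell)^r\big)\,\sigma_M^2\|\Phi_M\|^2.$$

For fixed $M$, the cross-covariances with one data sequence take order $N\ell$ inner products for $N$ inducing tensors and order $Nk\ell$ for $N$ inducing sequences. At the values of $N$ required by Theorems 2 and 4, these costs are of order $\ell^{r+1}$ and $\ell^{r+1}/k^{r-1}$. They are comparable if $M\le3$ or $k$ is bounded. From $M=4$ onwards, long inducing sequences are cheaper by a power of $k$.

**Dependence on the truncation level.** Toth & Oberhauser (2020) compare the two schemes for $k$ of order $M$. In that regime the cost of simulating one scheme by the other can be exponential in $M$. Let $F_j$ denote the Fibonacci numbers, with $F_1=F_2=1$.

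**Proposition 1.** *Use the plain covariance and allow inducing sequences with arbitrary points in $V$.*

*(i) For the discrete signature, every inducing tensor lies in the span of $1+M(M+1)/2$ inducing sequences with at most $M$ increments. In contrast, representing a sequence with $M$ linearly independent increments takes at least $F_{M+2}/(M+1)$ inducing tensors.*

*(ii) For the path signature and linearly independent $v_1,\dots,v_M$, the least number of inducing sequences, of any lengths, whose span contains $(0,\dots,0,v_1\otimes\cdots\otimes v_M)$ is $2^M$.*

Both results are proved in Appendix D.

## 6 Conclusion

The number of inducing tensors that a sequence needs is of order $\ell^{\lfloor M/2\rfloor}$, both for exact representation when its increments are independent and for constant relative accuracy at the top level when it is spread. For such sequences, a cost per inducing tensor that is linear in $\ell$ does not give an accurate posterior in linear time.

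These results concern variances and KL divergence at fixed hyperparameters, and they do not bound classification accuracy. The constants in Section 4 depend on $\lambda$, so that section does not cover a time lengthscale that grows with $\ell$. Two questions remain open: the leading constant of $\operatorname{rank}G_{2r+1}$ for $r\ge2$, and an analogue of Theorem 3 at odd levels.

# Supplementary material

## A Tools

We use the following standard facts; see Landsberg (2012) for background. Grouping the slots of a tensor, or applying a linear map in a slot, increases neither its rank nor its border rank. By orthogonal projection, $\varepsilon_N(\Phi_m(\mathbf x))$ can therefore be computed inside the span of the points of $\mathbf x$.

**Flattening.** Let $T^\flat$ be the matrix whose rows are indexed by the odd slots of $T$ and whose columns are indexed by the even slots. The border rank of $T$ is at least $\operatorname{rank}T^\flat$. By Eckart & Young (1936), $\varepsilon_N(T)^2$ is at least the sum of the squared singular values of $T^\flat$ after the $N$ largest. In particular,
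$$\varepsilon_N(T)^2\ge\|T\|^2-N\|T^\flat\|_{\rm op}^2.\tag{3}$$

**Schur's test.** The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum.

**Strassen's inequality** (Strassen, 1983). Let a tensor of order three have $b\times b$ slices. Let $A,B,C$ be linear combinations of these slices, with $A$ invertible. Then the border rank is at least $b+\frac12\operatorname{rank}[A^{-1}B,A^{-1}C]$.

## B Ranks of signatures

Sections B.1 to B.4 prove Theorem 1. For the lower bounds we use $d_1,\dots,d_\ell$ as a basis, so the entries of the tensors are the numbers $c(i)$ from (1).

### B.1 The discrete signature

Fix the indices $j_1,\dots,j_r$ in the even slots and sum over the odd slots. With $j_0=0$ this gives
$$S_{2r}=\sum_j\ \bigotimes_{a=1}^r\big((x_{j_a-1}-x_{j_{a-1}})\otimes d_{j_a}\big),\tag{4}$$
where $j$ ranges over the tuples with $j_a\ge j_{a-1}+2$ and $j_r\le\ell$. For $S_{2r+1}$, append the factor $x_\ell-x_{j_r}$ and require $j_r\le\ell-1$. Call these tuples admissible. The substitution $j_a\mapsto j_a-a$ shows that there are $\binom{\ell-\lceil m/2\rceil}{r}$ of them, which proves the upper bound. Diehl & Reizenstein (2019) use a decomposition of this kind for the alternating part of the signature, in connection with triangulations of cyclic polytopes.

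For the lower bound, take the columns of $S_m^\flat$ indexed by admissible $j$. Take the rows $(j_1'-1,\dots,j_r'-1)$ for admissible $j'$, with $\ell$ appended if $m$ is odd. The $(j',j)$ entry of this square submatrix is $1$ if $j'=j$, and it vanishes unless $j'\le j$ coordinatewise. The submatrix is triangular and invertible, which proves (i).

*Proof of Corollary 1.* Representing each sequence separately gives the upper bound. If $\mathbf Z$ represents all the sequences, its span contains the sum of their feature vectors. At each level $m\ge2$ the flattening of this sum is block diagonal, with $n$ blocks of the rank just computed. ∎

### B.2 Lower bounds for the path signature

Let $\mathcal P$ be the set of weakly increasing $r$-tuples in $\{1,\dots,\ell\}$, ordered coordinatewise. It has $b$ elements. The matrix $\big(c(i_1,j_1,\dots,i_r,j_r)\big)_{i,j\in\mathcal P}$ has a positive diagonal, and its entries vanish unless $i\le j$. Hence $\operatorname{rank}G_{2r}^\flat\ge b$.

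For $m=2r+1$ we slice along the last slot:
$$A_k(i,j)=c(i_1,j_1,\dots,i_r,j_r,k),\qquad i,j\in\mathcal P,\quad1\le k\le\ell.$$
These matrices belong to the algebra of matrices supported on $\{i\le j\}$, which is closed under inversion. Call $\mathcal Q\subset\mathcal P$ convex if it contains every element that lies between two of its elements. Restriction to the rows and columns of a convex set is a homomorphism of this algebra.

Let $A,B,C$ be generic linear combinations of the $A_k$. Since $A_\ell$ has a positive diagonal, $A$ is invertible. Put $\Omega=[A^{-1}B,A^{-1}C]$. We restrict $\Omega$ to two kinds of convex sets.

First take $\mathcal Q=\{j:j_r=p\}$. On this set the slices with $k<p$ vanish and the slices with $k>p$ coincide. So the restrictions of $A^{-1}B$ and $A^{-1}C$ lie in a space of dimension at most two that contains the identity, and they commute. Therefore
$$\Omega(i,j)=0\quad\text{whenever }i_r=j_r.\tag{5}$$

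Next let $j_r=p\le\ell-2$, put $j^+=(j_1,\dots,j_{r-1},p+1)$, and take $\mathcal Q=\{j,j^+\}$. Consider the entries $(j,j)$, $(j,j^+)$ and $(j^+,j^+)$ of $A_k$, each divided by its positive value at $k=p+2$. For $k=p,\,p+1,\,p+2$ we obtain
$$(\alpha,0,0),\qquad(1,\tfrac12,\tfrac13),\qquad(1,1,1),$$
with some $\alpha>0$. These vectors are linearly independent, so the restricted slices span all upper triangular $2\times2$ matrices. Such matrices do not all commute. Thus $\Omega(j,j^+)$ is a nonzero rational function of the coefficients of $A,B,C$, and a generic choice makes it nonzero for all these $j$ at once.

Now consider the square matrix $(\Omega(i,j^+))$ indexed by the $i,j\in\mathcal P$ with $i_r,j_r\le\ell-2$. A nonzero entry requires $i\le j^+$ and, by (5), $i_r\ne j_r+1$. Together these give $i\le j$. The matrix is triangular with nonzero diagonal, so $\operatorname{rank}\Omega\ge\binom{\ell+r-3}{r}$.

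Strassen's inequality gives the remaining lower bound in (iii). For $r=1$ it reads $\ell+(\ell-2)/2$, which rounds up to $\lceil3\ell/2\rceil-1$. This completes the lower bounds in (ii) and (iii).

### B.3 Upper bounds at levels three and four

The bound $\operatorname{rank}G_2\le\ell$ is clear. Let $x_t$, $t\in[0,\ell]$, be the linear interpolation of $\mathbf x$. Then
$$G_3=\int_0^\ell(x_t-x_0)\otimes dx_t\otimes(x_\ell-x_t).$$
On the first segment the first two factors are multiples of $d_1$, so this segment contributes one rank-one term. Symmetrically, so does the last segment.

On any other segment the integrand is quadratic in $t$. It is integrated exactly by the Radau rule $\int_0^1\varphi=\frac34\varphi(\frac13)+\frac14\varphi(1)$, and also by the mirror image of this rule. Group the inner segments into consecutive pairs $(i,i+1)$. Use the rule on segment $i$ and its mirror image on segment $i+1$. The two terms at the common vertex add up to the single term
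$$\tfrac14(x_i-x_0)\otimes(d_i+d_{i+1})\otimes(x_\ell-x_i).$$
A pair thus costs three terms, and a leftover segment costs two. The total is $2+\lceil3(\ell-2)/2\rceil=\lceil3\ell/2\rceil-1$.

For $G_4$, fix the segment $i$ that carries the second slot. Write
$$d=d_i,\qquad u=x_{i-1}-x_0+\tfrac12d,\qquad y=x_\ell-x_i,\qquad Q=G_2(x_i,\dots,x_\ell).$$
The contribution of this segment is
$$\int_0^1\big(u+(t-\tfrac12)d\big)\otimes d\otimes\Big(\tfrac{(1-t)^2}2\,d\otimes d+(1-t)\,d\otimes y+Q\Big)\,dt,$$
which equals
$$u\otimes d\otimes\big(\tfrac16\,d\otimes y+Q\big)+\big(\tfrac16u-\tfrac1{24}d\big)\otimes d\otimes d\otimes(d+2y).$$
The last slot of $\frac16d\otimes y+Q$ lies in the span of $d_{i+1},\dots,d_\ell$, so this matrix has rank at most $\ell-i$. Hence $\operatorname{rank}G_4\le\sum_{i=1}^\ell(\ell-i+1)=\binom{\ell+1}2$, which proves (ii).

### B.4 Upper bounds at all levels

We compare the exponential with the Cayley transform $\operatorname{cay}(u)=1+\sum_{a\ge1}2^{1-a}u^a$. The two series agree up to degree two.

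At level $m$, the product $\operatorname{cay}(d_1)\cdots\operatorname{cay}(d_\ell)$ has coefficients $\prod_{a=1}^{m-1}\chi(i_a,i_{a+1})$, where $\chi(i,j)$ is $1$, $\frac12$ or $0$ according as $i<j$, $i=j$ or $i>j$. Once the even indices are fixed, these coefficients factor over the odd indices. So level $m$ of a Cayley product is a sum of rank-one terms indexed by weakly increasing $\lfloor m/2\rfloor$-tuples.

Now expand $G_m$ using $\exp=\operatorname{cay}+(\exp-\operatorname{cay})$ in every factor. The term without corrections has rank at most $b$. Every other term has $q\ge1$ corrections, each a multiple of a power $d_i^{\otimes a}$ with $a\ge3$. Before, between and after them stand Cayley products at levels $m_0,\dots,m_q$ with $\sum_sm_s\le m-3q$. For fixed degrees, the sum over the positions of the corrections has rank at most $\ell^e$, where
$$e=q+\sum_s\lfloor m_s/2\rfloor\le\frac{m-q}2.$$
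The number of choices of degrees depends only on $m$.

If $m=2r$, then $e\le r-1$. If $m=2r+1$, then $e\le r-1$ unless $q=1$, the correction has degree three, and $m_0,m_1$ are both even. There are $r$ such choices of $(m_0,m_1)$. For each of them, the position of the correction and the indices fixed in the two Cayley products form a weakly increasing $r$-tuple, so each contributes at most $b$ terms. This proves (iii) and completes the proof of Theorem 1. ∎

## C Spread sequences

*Proof of Lemma 1.* The Gram matrix is the entrywise product $H\circ\Gamma_0$, where $H_{ij}=e^{-\tau^2(i-j)^2/2}$ and $\Gamma_0$ is positive semidefinite with unit diagonal. The Toeplitz matrix $H$ has a continuous symbol, which is strictly positive by Poisson summation. Thus $\lambda^{-1}I\preceq H\preceq\lambda I$ for some $\lambda=\lambda(\tau)$. Since $I\circ\Gamma_0=I$, the Schur product theorem gives the same bounds for $H\circ\Gamma_0$. Finally,
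$$\sum_{i\le p<j}\Gamma_{ij}^2\le\sum_{k\ge1}k\,e^{-\tau^2k^2}<\infty,$$
and we enlarge $\lambda$ if necessary. ∎

In the rest of this appendix, constants depend only on $m$ and $\lambda$.

### C.1 Orthonormal points

Let $\mathbf e=(e_0,\dots,e_\ell)$ be the standard basis of $\mathbb R^{\ell+1}$. Up to an isometry, a spread sequence is $x_i=\Gamma^{1/2}e_i$. Hence
$$\Phi_m(\mathbf x)=(\Gamma^{1/2})^{\otimes m}\,\Phi_m(\mathbf e).\tag{6}$$
Extend $c$ by zero outside $\{1,\dots,\ell\}^m$. By (1), the coefficient of $e_{p_1}\otimes\cdots\otimes e_{p_m}$ in $\Phi_m(\mathbf e)$ is
$$\gamma(p)=\sum_{\delta\in\{0,1\}^m}(-1)^{\delta_1+\dots+\delta_m}\,c(p+\delta).\tag{7}$$
In particular $|\gamma(p)|\le2^m$.

Put $p_0=0$ and $p_{m+1}=\ell$. Say that positions $a$ and $a+1$ are *linked* if $|p_a-p_{a+1}|\le1$. Call $p$ *clustered* if each of the positions $1,\dots,m$ is linked to a neighbour.

**Lemma 2.** *If $\gamma(p)\ne0$, then $p$ is clustered. For $\ell\ge m\ge2$,*
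$$\|\Phi_m(\mathbf e)^\flat\|_{\rm op}^2\le24^m\qquad\text{and}\qquad C^{-1}\ell^{\lfloor m/2\rfloor}\le\|\Phi_m(\mathbf e)\|^2\le C\ell^{\lfloor m/2\rfloor}.$$

*Proof.* The value $c(i)$ depends only on the signs of the consecutive differences of $(0,i_1,\dots,i_m,\ell+1)$. For $i=p+\delta$, the sign between two unlinked neighbours does not depend on $\delta$. So if position $a$ has no link, then $c(p+\delta)$ does not depend on $\delta_a$, and (7) vanishes.

Each neighbour of an odd slot is an even slot or one of the two fixed ends. Once the even slots of a clustered tuple are given, each odd slot therefore has at most six possible values. The same holds with the parities exchanged. Schur's test gives the operator bound $4^m6^m$. With $r=\lfloor m/2\rfloor$, the same count shows that there are $O(\ell^r)$ clustered tuples, which gives the upper bound on the norm.

For the lower bound, let $\theta=0$ for $S$ and $\theta=\frac12$ for $G$. Define
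$$\omega(1)=1-\theta,\qquad\omega(0)=2\theta-1,\qquad\omega(-1)=-\theta,$$
and $\omega=0$ elsewhere. For $m=2r$, call $p$ *paired* if its links are exactly $\{1,2\},\{3,4\},\dots,\{2r-1,2r\}$. For such $p$ the sum (7) factors over the pairs, and
$$\gamma(p)=\mathbf 1\{p_{2a}<p_{2a+1}\text{ for }1\le a<r\}\ \prod_{a=1}^r\omega(p_{2a}-p_{2a-1}).\tag{8}$$
Take $p=(q_1,q_1+1,\dots,q_r,q_r+1)$ with $q_1\ge2$, $q_{a+1}\ge q_a+3$ and $q_r\le\ell-3$. Then $\gamma(p)=(1-\theta)^r\ge2^{-r}$. If $m$ is odd, append $p_m=\ell$. Only $\delta_m=0$ then contributes to (7), and the coefficient is the same.

For large $\ell$ there are at least $C^{-1}\ell^r$ of these tuples. The finitely many remaining values $\ell\ge m$ are covered by enlarging $C$, because $\Phi_m(\mathbf e)\ne0$. ∎

*Proof of Theorem 2.* By (6) and Lemma 2,
$$\|\Phi_m(\mathbf x)^\flat\|_{\rm op}^2\le(24\lambda)^m,\qquad\|\Phi_m(\mathbf x)\|^2\ge C^{-1}\lambda^{-m}\ell^{\lfloor m/2\rfloor}.\tag{9}$$
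Insert these bounds into (3). ∎

*Proof of Corollary 2.* For small enough $c$, Theorem 2 and (2) give $\rho(\mathbf x\mid\mathbf Z)\ge\sigma_M^2/2$, which proves (i).

For (ii), let $R$ be the prior covariance matrix of the $n$ training values given $f_{\mathbf Z}$. Conditionally on $f_{\mathbf Z}$, these values are Gaussian with covariance $R$ under $q$, and Gaussian with covariance $R(I+R/\eta)^{-1}$ under the posterior. Apply the chain rule for KL divergence. Discard the marginal term and the contribution of the means, both of which are nonnegative. This leaves
$$2D_{KL}\ge\operatorname{tr}(R/\eta)-\log\det(I+R/\eta)\ge\sum_{i=1}^nh(R_{ii}/\eta),$$
where the last step is Hadamard's inequality. The function $h$ is increasing on $[0,\infty)$, and $R_{ii}\ge\sigma_M^2/2$. ∎

### C.2 Proof of Theorem 3

Put $\Delta=\ell^{r/2-1/4}$. By (9) it suffices to show that $|\varepsilon_N(\Phi_{2r})-E_{r,N}|\le C\Delta$. We will use that $\varepsilon_N$ is a distance to a set, and hence $1$-Lipschitz.

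**Step 1: reduction to products of matrices.** Split $\{0,\dots,\ell\}$ into $O(\sqrt\ell)$ consecutive blocks of size at most $\lceil\sqrt\ell\rceil$. With $\beta$ ranging over the blocks, put
$$W_\beta=\sum_{p,p'\in\beta}\omega(p'-p)\,e_p\otimes e_{p'},\qquad U=\sum_{\beta_1<\dots<\beta_r}W_{\beta_1}\otimes\cdots\otimes W_{\beta_r}.$$
Both $U$ and $\Phi_{2r}(\mathbf e)$ have bounded coefficients supported on clustered tuples. We count the tuples where they can differ.

The links of a clustered tuple split the positions $0,\dots,2r+1$ into components. Call a component free if it contains neither end. A given pattern of links with $e$ free components is realized by $O(\ell^e)$ tuples. Each free component has at least two positions, so $e\le r$, with equality only for paired tuples. Thus only $O(\ell^{r-1})$ clustered tuples are not paired.

By (8), the two tensors agree at a paired tuple unless one pair meets two blocks or two pairs lie in the same block. There are $O(\ell^{r-1/2})$ such tuples. Hence
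$$\|\Phi_{2r}(\mathbf e)-U\|\le C\Delta.\tag{10}$$

**Step 2: making the blocks orthogonal.** Let $\Gamma'$ be the block diagonal part of $\Gamma$, so that $\lambda^{-1}I\preceq\Gamma'\preceq\lambda I$. There are $O(\sqrt\ell)$ block boundaries, so Definition 1 gives $\|\Gamma-\Gamma'\|^2\le C\sqrt\ell$. The matrix $D=\Gamma^{1/2}-\Gamma'^{1/2}$ solves
$$\Gamma^{1/2}D+D\,\Gamma'^{1/2}=\Gamma-\Gamma'.$$
Taking the inner product with $D$ gives $\|D\|\le\frac12\sqrt\lambda\,\|\Gamma-\Gamma'\|\le C\ell^{1/4}$.

View $U$ as a matrix with one slot as the row index and all other slots as the column index. Each row has $O(\ell^{r-1})$ nonzero entries, and each column has at most three. By Schur's test the operator norm of this matrix is $O(\ell^{(r-1)/2})$. Applying $D$ in any one slot of $U$ therefore gives a tensor of norm at most $C\Delta$.

Now replace $\Gamma^{1/2}$ by $\Gamma'^{1/2}$ one slot at a time. Together with (6) and (10), this gives
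$$\|\Phi_{2r}(\mathbf x)-U'\|\le C\Delta,\qquad U':=\sum_{\beta_1<\dots<\beta_r}W'_{\beta_1}\otimes\cdots\otimes W'_{\beta_r},\tag{11}$$
where $W'_\beta=(\Gamma'^{1/2})^{\otimes2}W_\beta$ is still supported on block $\beta$.

**Step 3: the best approximation of $U'$.** Take singular value decompositions $W'_\beta=\sum_kt_{\beta k}\,u_{\beta k}\otimes v_{\beta k}$ within each block. The blocks are disjoint, so the full families $(u_{\beta k})$ and $(v_{\beta k})$ are each orthonormal. Then
$$U'=\sum_{\beta_1<\dots<\beta_r}\ \sum_{k_1,\dots,k_r}\Big(\prod_{a=1}^rt_{\beta_ak_a}\Big)\bigotimes_{a=1}^r\big(u_{\beta_ak_a}\otimes v_{\beta_ak_a}\big).$$
This is a decomposition of $U'$ into orthogonal rank-one tensors, and it is also a singular value decomposition of $U'^\flat$. Keeping its $N$ largest terms attains the Eckart–Young lower bound. So $\varepsilon_N(U')^2$ is the sum of all but the $N$ largest of the squared weights $\prod_at_{\beta_ak_a}^2$.

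**Step 4: comparison with level two.** For a matrix $A$, let $\wedge^rA$ be the restriction of the operator $A^{\otimes r}$ to alternating tensors. Its singular values are the products of $r$ singular values of $A$ with distinct indices. Thus $E_{r,N}=\varepsilon_N(\wedge^r\Phi_2)$, where $\wedge^r\Phi_2$ is regarded as a matrix.

Put $W'=\sum_\beta W'_\beta$. The singular values of $\wedge^rW'$ are the weights from Step 3, together with the products that use some block more than once. There are $O(\ell^{r-1/2})$ products of the second kind. Each is bounded, because $\|W'\|_{\rm op}\le2\lambda$. Hence
$$|\varepsilon_N(U')-\varepsilon_N(\wedge^rW')|\le C\Delta.\tag{12}$$

Finally, (11) with $r=1$ says that $\|\Phi_2-W'\|\le C\ell^{1/4}$. Both matrices have norm $O(\sqrt\ell)$, so
$$\|\wedge^r\Phi_2-\wedge^rW'\|\le\|\Phi_2^{\otimes r}-W'^{\otimes r}\|\le C\Delta.\tag{13}$$
Combining (11), (12) and (13) proves the theorem. ∎

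## D Inducing sequences

Constant level weights preserve linear relations and map inducing tensors to inducing tensors. We therefore take $\sigma_m=1$.

*Proof of Theorem 4.* By the upper bounds of Theorem 1, level $M$ of a linear combination of $N$ inducing sequences has rank at most $C_MNk^r$. Part (ii) now follows from the lower bounds of Theorem 1, and part (iii) follows from Theorem 2.

For (i), put $B=\lfloor(k-1)/r\rfloor-1$. Since $k\ge2r+1$, we have $B\ge1$ and $k\le r(B+2)\le3rB$. Choose cut points $0=p_0<\dots<p_n=\ell$ with gaps at most $B$, where $n=\lceil\ell/B\rceil\le C_M\ell/k$.

Let $P_\beta$ be the signature of $(x_{p_{\beta-1}},x_{p_{\beta-1}+1},\dots,x_{p_\beta})$. Let $J_{\alpha\beta}$ be the signature of the two-point sequence $(x_{p_\alpha},x_{p_\beta})$, so that $J_{\alpha\alpha}=1$. For $\alpha<\beta$ put
$$D_{\alpha\beta}=J_{\alpha,\beta-1}P_\beta-J_{\alpha\beta}.$$
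Its two terms are signatures of sequences with the same endpoints, so levels zero and one of $D_{\alpha\beta}$ vanish. With $T_\alpha=P_{\alpha+1}\cdots P_n$ and $T_n=1$, a telescoping sum gives
$$T_\alpha=J_{\alpha n}+\sum_{\beta>\alpha}D_{\alpha\beta}T_\beta.$$
Iterating this identity, with $\beta_0=0$, we obtain
$$\Phi(\mathbf x)=T_0=\sum_{q\ge0}\ \sum_{0<\beta_1<\dots<\beta_q\le n}D_{\beta_0\beta_1}\cdots D_{\beta_{q-1}\beta_q}\,J_{\beta_qn}.$$
Terms with $q>r$ vanish at all levels up to $2r+1\ge M$. Each remaining term expands into $2^q$ signed signatures of subsequences of $\mathbf x$, and each of these has at most $q(B+1)+1\le k$ increments. Their total number is at most $\sum_{q\le r}2^q\binom nq\le C_M(\ell/k)^r$. ∎

*Proof of Proposition 1.* (i) For each real $t$, the product $(1+tv_1)\cdots(1+tv_m)$ is a discrete signature. As a polynomial in $t$ it has degree at most $m$, and the coefficient of $t^m$ is $v_1\otimes\cdots\otimes v_m$. This coefficient is a linear combination of the values at $t=0,1,\dots,m$. The value at $t=0$ is the same for all $m$ and also supplies level zero. So $1+\sum_{m=1}^Mm$ sequences suffice.

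For the second claim, apply Theorem 1(i) with $\ell=M$. The ranks of the levels $0,\dots,M$ add up to
$$\sum_{2r\le M}\binom{M-r}r+\sum_{2r\le M-1}\binom{M-1-r}r=F_{M+1}+F_M=F_{M+2},$$
so one of these ranks is at least $F_{M+2}/(M+1)$.

(ii) Up to level $M$, the given element equals $(\exp(v_1)-1)\cdots(\exp(v_M)-1)$. This product expands into $2^M$ path signatures.

The lower bound is an apolarity argument, similar to the one of Ranestad & Schreyer (2011) for monomials. Suppose that the element equals $\sum_{j=1}^N\alpha_jG(\mathbf z_j)$ up to level $M$. Choose linear functionals dual to $v_1,\dots,v_M$, and let $u^{(j)}\in\mathbb R^M$ list their values on the total increment of $\mathbf z_j$. The symmetric part of $G_m$ is the $m$-th tensor power of the total increment, divided by $m!$. Consequently, for every polynomial $P$ in $u_1,\dots,u_M$ of degree at most $M$, the sum $\sum_j\alpha_jP(u^{(j)})$ equals the coefficient of $u_1\cdots u_M$ in $P$.

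If $N<2^M$, some nonzero polynomial $Q$ of degree at most one in each variable vanishes at all the points $u^{(j)}$. Let $\prod_{a\in A}u_a$ be a monomial of highest degree in $Q$, and put $P=Q\prod_{a\notin A}u_a$. Then $P$ has degree $M$ and vanishes at all the $u^{(j)}$, but its coefficient of $u_1\cdots u_M$ is nonzero. This is a contradiction. ∎
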